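# On the Near-Optimality of Separate Coding for Memory-Limited Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ data objects stored on $N$ nodes with an arbitrary memory profile. The nodes are accessed independently, with possibly different probabilities that are bounded away from one. We show that one convex program describes the reliability attainable by all codes, including nonlinear codes that mix the objects. If some code has failure probabilities $\delta_1,\dots,\delta_K$, the program gives an allocation of separately MDS-coded objects, with the same sizes and memory limits, whose failure probabilities are at most $e^{\Delta}\delta_1,\dots,e^{\Delta}\delta_K$. Here $\Delta=O(\min\{\log^5(N\rho),\sqrt{N\log N}\})$, and $\rho$ is the ratio of the largest node memory to the smallest. The bound does not depend on the number or the sizes of the objects. We also construct codes that gain a factor $N^{1/2-o(1)}$ by mixing objects, so $\Delta$ must grow at least logarithmically.

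## I. Introduction

A storage network usually holds many objects with different reliability requirements, and they compete for the memory of the same nodes. The allocation literature gives each object its own MDS code and asks how to divide the memory. This leaves two questions: which division is best, and how much is lost by coding the objects separately?

Leong, Dimakis and Ho [2] studied one object without memory limits. Andriyanova and Olmos [1] introduced arbitrary memory profiles, conjectured the asymptotically best allocation of one object, and discussed two objects under a symmetric approximation. They left the general multi-object problem open. We treat that problem for any number of objects, and we compare allocations with all codes.

Our first contribution is a separation theorem (Theorem 1). For access probabilities bounded away from one, a convex program determines the attainable vectors $(\ln(1/\delta_k))_k$ up to an additive error $\Delta$ in each coordinate. These coordinates can be of order $N$, whereas $\Delta=o(N)$ for every profile. Hence separate coding attains all attainable failure exponents. When the node memories are within a polynomial factor of one another, $\Delta=O(\log^5N)$.

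Our second contribution is the method behind the polylogarithmic error. A standard converse changes measure to a product distribution on the accessed nodes. The log-likelihood ratio can then fluctuate by order $\sqrt N$, and the converse loses this much. We instead delete nodes at a rate controlled by feedback. The feedback suppresses the fluctuation at all reliability levels at once, while preserving the entropy inequality that the converse needs (Lemma 2).

Our third contribution is to show that some loss is unavoidable. Mixing objects can gain a factor $N^{1/2-o(1)}$ even on identical nodes (Theorem 2).

## II. Storage Allocations Revisited

### A. System Model and State of the Art

Fix $\kappa\in(0,1)$. The collector accesses a random set $S\subseteq\{1,\dots,N\}$, which contains each node $i$ independently with probability $p_i\in(0,1-\kappa]$. Write $P$ for the law of $S$. Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

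Node $i$ has memory $M_i>0$, and the total budget is $T>0$. Replacing $M_i$ by $\min\{M_i,T\}$, we assume $M_i\le T$. Put
$$\mathcal M=\Big\{u:\ 0\le u_i\le M_i,\ \sum_iu_i\le T\Big\},\qquad \rho=\frac{\max_iM_i}{\min_iM_i}.$$

The objects $F_1,\dots,F_K$ are independent and uniform on finite alphabets, with sizes $s_k=H(F_k)\ge1$ bits. A *code* stores in node $i$ an arbitrary function $Y_i$ of all objects and of an independent shared random variable $\Theta$. We require $(H(Y_i\mid\Theta))_i\in\mathcal M$. The set $S$ is independent of the objects and of $\Theta$. The *failure probability* $\delta_k$ is the probability that the decoder's estimate of $F_k$ from $(S,Y_S,\Theta)$ is wrong.

An *allocation* is a real matrix $x_{ik}\ge0$ with $(\sum_kx_{ik})_i\in\mathcal M$. Node $i$ holds an amount $x_{ik}$ of an MDS encoding of object $k$. As in [1], [2], the failure probability of object $k$ is
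$$\delta_k(x)=\mathbb P\Big(\sum_{i\in S}x_{ik}<s_k\Big).$$

For one object without node limits, Ntranos, Caire and Dimakis [3] proposed minimizing a Chernoff bound. Daskalakis et al. [4] gave an approximation scheme with additive error in the success probability, which does not control the relative error of small failure probabilities. For several objects, Roshandeh et al. [5] optimized over replication schemes.

Separate coding is exactly optimal when the decoding requirements depend only on the number of accessed nodes [6], [7]. It can be suboptimal for asymmetric requirements [8], [9]. In our problem the designer chooses the decoding sets, which may be highly asymmetric, and only their probabilities are constrained.

The closest converses are those for erasure broadcast channels, due to Boucheron and Salamatian [10] and to Dana and Hassibi [11]. We use their type of telescoping entropy argument, in a cascaded form that also appears in [12]. These are first-order results for given receiver channels. We are not aware of an earlier characterization of the multi-object problem above.

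### B. A Convex Relaxation

Given targets $L_1,\dots,L_K$, consider the following problem.

**(P1)** Find an allocation $x$ and numbers $z_k>0$ such that, for every $k$ with $L_k>0$,
$$s_k+z_kL_k+z_k\sum_{i=1}^N\ln\big(1-p_i+p_ie^{-x_{ik}/z_k}\big)\le0. \tag{1}$$

The last term is the perspective of a convex function. Thus (P1) is a convex feasibility problem in $O(NK)$ variables. This way of optimizing the Chernoff parameter is due to Nemirovski and Shapiro [13].

For a vector $q$ with $0<q_i\le p_i$, define
$$a_i=\ln\frac{p_i(1-q_i)}{q_i(1-p_i)},\qquad \varphi=\sum_iq_ia_i,\qquad D=\sum_i\ln\frac{1-q_i}{1-p_i}-\varphi. \tag{2}$$
Then $D$ is the relative entropy of the product law with marginals $q_i$ with respect to $P$.

**Lemma 1.**

*(a) Every solution of (P1) satisfies $\mathbb P(\sum_{i\in S}x_{ik}\le s_k)\le e^{-L_k}$ for all $k$.*

*(b) Let $c_1,\dots,c_N,w>0$ and $q_i=\min\{p_i,c_i/w\}$, and assume $q\ne p$. Then*
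$$x_{ik}=s_ka_i/\varphi,\qquad z_k=s_k/\varphi \tag{3}$$
*satisfy (1) for every $L_k\le D$, and $\sum_ic_ix_{ik}=ws_k$. For $L_k=D$, no solution of (1) has a smaller value of $\sum_ic_ix_{ik}$.*

The proof is given in Appendix A. Formula (3) is a water-filling rule with one price $c_i$ per node and one level $w$ per object. Its one-object form appears in [3].

The event in part (a) includes equality, so the entries of $x$ can be rounded down to nearby rationals without harm. Reed–Solomon codes then realize the allocation once all sizes are scaled by a large common factor.

## III. Multiple Data Objects in Memory-Limited Systems

### A. Arbitrary Memory Profile

Put $\ell=\ln(3N\rho)$ and $\Delta_0=\min\{\ell^5,\sqrt{N\ln(3N)}\}$.

**Theorem 1.** *There is a constant $C_\kappa$, depending only on $\kappa$, such that the following holds with $\Delta=C_\kappa\Delta_0$. If a code has failure probabilities $\delta_1,\dots,\delta_K$, then (P1) is feasible for*
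$$L_k=\ln(1/\delta_k)-\Delta,\qquad k=1,\dots,K.$$
*Every solution $x$ satisfies $\delta_k(x)\le e^{\Delta}\delta_k$ for all $k$ simultaneously.*

The proof is given in Appendix B. It rests on the next lemma, which does not involve codes.

**Notation.** Let $h=1/(2N)$, $\eta=h/100$ and $J=\lceil6\ell/h\rceil+2$, so that $hJ\le8\ell$. Given integers $t_1,\dots,t_N\ge0$, let
$$q_i(t)=p_ie^{-h(t-t_i)^+}.$$
Write $a_i(t)$, $\varphi_t$ and $D_t$ for the quantities (2) at $q(t)$.

**Lemma 2.** *For any $t_1,\dots,t_N$ there are random sets $S_0\supseteq\dots\supseteq S_J$ and random numbers $\omega_t\in[\frac12,\frac32]$ such that, with $W_t=e^{ht}\omega_t$, the following hold for $0\le t\le J$.*

*(i) $\mathbb E[W_tf(S_t)]$ is nondecreasing in $t$ for every monotone submodular $f$ with $f(\emptyset)=0$.*

*(ii) $|\mathbb E\omega_t-1|\le\eta$, and $\mathbb E[W_t\mathbf 1(i\in S_t)]\le(1+\eta)p_ie^{ht_i}$ for every $i$.*

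*(iii) For every family $\mathcal B$ of sets of nodes,*
$$\mathbb P(S_t\in\mathcal B)\le\eta+\big(e^{D_t+C\Delta_0}P(\mathcal B)\big)^{1/2}.$$

The proof is given in Appendix C. Property (iii) says that an object with failure probability well below $e^{-D_t-C\Delta_0}$ can usually be decoded from $S_t$. Property (i) lets us add the resulting entropy bounds over the objects. Property (ii) charges the sum to the memories of the nodes.

The use of a random clock to remove a square-root term is similar in spirit to variable-length feedback coding [14]. Here the feedback is only a device in the converse.

### B. Consequences

The objective proposed in [1] for two objects weights them by popularity. Theorem 1 reduces this objective, for any $K$, to a search over one scalar.

**Corollary 1.** *Let object $k$ be requested with probability $\beta_k>0$. Let $L^*$ be the supremum of the numbers $L$ for which (P1) is feasible with $L_k=L+\ln\beta_k$. If $x$ solves (P1) for some $L\ge L^*-1$, then every code satisfies*
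$$\sum_k\beta_k\delta_k(x)\le Ke^{\Delta+1}\sum_k\beta_k\delta_k.$$

For one object in the high-reliability regime, the conjecture of [1] chooses between a symmetric allocation and the all-node allocation ANmax, depending on the profile. Up to the factor $e^\Delta$, ANmax always suffices.

**Corollary 2.** *Let $K=1$, $p_i=p$ for all $i$, and $T\le\sum_iM_i$. Let $x_i^{AN}=\min\{M_i,\bar x\}$, with $\bar x$ chosen so that $\sum_ix_i^{AN}=T$. Then $\delta_1(x^{AN})\le e^\Delta\delta_1$ for every code.*

Both corollaries are proved in Appendix D.

## IV. When Coding Across Objects Helps

**Theorem 2.** *Let $d\ge2$ be an integer, $N=d^34^d$ and $K=N/2+1$, and let all $p_i=1/2$. Let each object and each node memory be one symbol of a sufficiently large finite field, and let the budget be $N$ symbols. There is a deterministic linear code with*
$$\max_k\delta_k\le\frac{2(\ln N)^{3/2}}{\sqrt N},$$
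*whereas every allocation has $\max_k\delta_k(x)\ge1/2$.*

The proof is given in Appendix E. It follows that Theorem 1 needs $\Delta\ge\frac12\ln N-O(\ln\ln N)$ along this sequence, even for $\rho=1$.

The dependence on $\kappa$ cannot be removed either.

**Example 1.** Take three nodes of unit memory, which fail with probabilities $\varepsilon^2,\varepsilon,\varepsilon$, and two unit objects, with $T=3$. The familiar code $(F_1,F_2,F_1+F_2)$, used for instance in [9], has $\delta_1\le2\varepsilon^3$ and $\delta_2\le2\varepsilon^2$.

Suppose an allocation has $\delta_1(x)<\varepsilon^2$ and $\delta_2(x)<\varepsilon$. Then both $\{1\}$ and $\{2,3\}$ must recover $F_1$, and both $\{1,2\}$ and $\{1,3\}$ must recover $F_2$. Hence $F_1$ fills node 1, and $F_2$ must fill nodes 2 and 3. This leaves nothing of $F_1$ in $\{2,3\}$, a contradiction. So every allocation loses a factor of at least $1/(2\varepsilon)$ on some object.

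## V. Conclusion

For independent access with probabilities bounded away from one, we have characterized the reliability of memory-limited storage up to the factor $e^\Delta$. Three points deserve emphasis.

- Separate MDS codes, allocated by a convex program, attain the optimal failure exponents for every memory profile and any number of objects.
- For polynomially bounded $\rho$, the worst-case logarithm of the gain from mixing objects lies between order $\log N$ and order $\log^5N$. Its exact order remains open, as does the question of whether the polylogarithmic bound needs $\rho$.
- Theorem 1 is informative for failure probabilities below $e^{-\Delta}$, and we have not optimized its constant. It does not identify exact optimizers or address the low-reliability cases of [1].

## Appendix A: Proof of Lemma 1

Part (a) is trivial if $L_k\le0$. Otherwise it is Markov's inequality applied to $\exp((s_k-\sum_{i\in S}x_{ik})/z_k)$.

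For (b), note that $1-p_i+p_ie^{-a_i}=(1-p_i)/(1-q_i)$. With the choice (3), the left side of (1) therefore equals $z_k(L_k-D)$. Since $c_i=wq_i$ whenever $a_i>0$, the cost is $ws_k$.

For any $x$, Jensen's inequality gives
$$\sum_i\ln(1-p_i+p_ie^{-x_{ik}/z_k})\ge-D-\sum_iq_ix_{ik}/z_k.$$
So (1) with $L_k=D$ implies $\sum_iq_ix_{ik}\ge s_k$. As $c_i\ge wq_i$, the cost is at least $ws_k$. ∎

## Appendix B: Proof of Theorem 1

Give no memory to objects with $L_k\le0$. If none remain, there is nothing to prove. Relabel the others so that $L_1\ge\dots\ge L_{K'}>0$. Sums over $k$ below run up to $K'$.

**Step 1: reduction to prices.** Let $\sigma(c)=\max_{u\in\mathcal M}\langle c,u\rangle$. We shall prove the following claim: for every $c\ge0$ with $\max_ic_i=1$, there are $x_{ik}\ge0$ and $z_k>0$ satisfying (1) and
$$\sum_{i,k}c_ix_{ik}<\sigma(c). \tag{4}$$

This suffices. Let $\mathcal U$ be the set of vectors that dominate $(\sum_kx_{ik})_i$ for some nonnegative solution of (1). It is convex and upward closed, and it is nonempty by the claim. If it missed $\mathcal M$, a separating hyperplane would give $c\ne0$ with $\langle c,u\rangle\ge\sigma(c)$ on $\mathcal U$. Upward closure forces $c\ge0$, which contradicts (4).

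**Step 2: choice of the allocation.** Fix $c$, and note that $\sigma(c)\ge\min_iM_i$. Let $\gamma=\eta/(N\rho)$. Let $t_i$ be the least nonnegative integer with
$$c_i':=\gamma p_ie^{ht_i}\ge c_i.$$
Then $c_i'\le e^hc_i+\gamma\le2$, and
$$\langle c',u\rangle\le(e^h+\eta)\sigma(c)\qquad\text{for all }u\in\mathcal M. \tag{5}$$
Also $q_i(t)=\min\{p_i,c_i'/(\gamma e^{ht})\}$.

Since $a_i\le\ln(1/(\kappa q_i))$, we have
$$q_ia_i\le C\sqrt{q_i},\qquad q_ia_i^2\le C,\qquad\varphi\le CN. \tag{6}$$
Treating $t$ as real, the derivative of $D_t$ is $h\varphi_t$. Thus $D_0=0$ and $0\le D_{t+1}-D_t\le C$.

Our choice of $J$ gives $q_i(J-2)\le2e^{-6\ell}/\gamma\le N^{-2}$. By (2) and (6),
$$D_{J-2}\ge\sum_i\ln\frac1{1-p_i}-C.$$
When $S=\emptyset$, the decoder errs with probability at least $1/2$. Hence $\delta_k\ge\frac12\prod_i(1-p_i)$, and $L_k\le D_{J-2}$ if $C_\kappa$ is large.

Let $\tau_k\in\{1,\dots,J-2\}$ be the first $t$ with $D_t\ge L_k$. Apply Lemma 1(b) with prices $c'$ and level $w=\gamma e^{h\tau_k}$. We obtain solutions of (1) with
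$$\sum_{i,k}c_ix_{ik}\le\gamma\sum_ks_ke^{h\tau_k}. \tag{7}$$

**Step 3: the converse.** Define
$$f_k(A)=H(Y_A\mid\Theta,F_1,\dots,F_k),\qquad0\le k\le K'.$$
These functions are monotone and submodular, and they vanish at $\emptyset$. Moreover,
$$f_{k-1}(A)-f_k(A)=s_k-H(F_k\mid Y_A,\Theta,F_1,\dots,F_{k-1})\ge0.$$

Let $\mathcal B_k$ be the family of sets $A$ such that, given $S=A$, decoder $k$ errs with probability greater than $\eta^2$. Then $P(\mathcal B_k)\le\delta_k/\eta^2$. The binary entropy of $\eta^2$ is at most $2\eta$ bits, and $s_k\ge1$. Fano's inequality therefore gives
$$f_{k-1}(A)-f_k(A)\ge(1-3\eta)s_k\qquad\text{for }A\notin\mathcal B_k.$$

Take the process of Lemma 2 and put $\nu_k=\tau_k+2$. We have $D_{\nu_k}\le L_k+C$ and $\ln(1/\eta)\le C\Delta_0$. For large $C_\kappa$, property (iii) gives
$$\mathbb P(S_{\nu_k}\in\mathcal B_k)\le\eta+\big(\eta^{-2}e^{C\Delta_0-\Delta}\big)^{1/2}\le2\eta.$$
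By (ii) and $\omega_t\le3/2$, it follows that $\mathbb E[\omega_{\nu_k}\mathbf 1(S_{\nu_k}\notin\mathcal B_k)]\ge1-4\eta$. Consequently,
$$\mathbb E\big[W_{\nu_k}(f_{k-1}-f_k)(S_{\nu_k})\big]\ge(1-7\eta)e^{2h}s_ke^{h\tau_k}.$$

Sum over $k$. Since $\nu_{k+1}\le\nu_k$, property (i) gives
$$\mathbb E[W_{\nu_{k+1}}f_k(S_{\nu_{k+1}})]\le\mathbb E[W_{\nu_k}f_k(S_{\nu_k})].$$
The left sides thus sum to at most $\mathbb E[W_{\nu_1}f_0(S_{\nu_1})]$. Let $u_i=H(Y_i\mid\Theta)$, so that $f_0(A)\le\sum_{i\in A}u_i$. Property (ii) now yields
$$(1-7\eta)e^{2h}\sum_ks_ke^{h\tau_k}\le(1+\eta)\langle c',u\rangle/\gamma.$$

Combining this with (5) and (7), and using $\eta=h/100$,
$$\sum_{i,k}c_ix_{ik}\le\frac{(1+\eta)^2}{(1-7\eta)e^h}\,\sigma(c)<\sigma(c).$$
This proves (4). The last assertion of the theorem is Lemma 1(a). ∎

## Appendix C: Proof of Lemma 2

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. We choose $\omega_0=1$, and we choose each $\omega_{t+1}$ as a function of $S_0,\dots,S_t$ so that $W_t$ is nondecreasing. Define
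$$S_t=\{i:\ U_i\le p_iW_{\min\{t,t_i\}}/W_t\},\qquad B_i(t)=\mathbf 1(i\in S_t). \tag{8}$$
Call node $i$ *active* at time $t$ if $t_i\le t$. For an active node, the threshold in (8) equals $q_i(t)\omega_{t_i}/\omega_t$.

Given $S_0,\dots,S_t$, the variables $U_i$ with $i\in S_t$ are independent and uniform below their thresholds. So each element of $S_t$ stays in $S_{t+1}$ with probability $W_t/W_{t+1}$ if it is active, and with probability $1$ otherwise.

For $A\subseteq S_t$, submodularity gives
$$f(A)\ge\sum_{i\in A}\big[f(S_t\cap\{1,\dots,i\})-f(S_t\cap\{1,\dots,i-1\})\big].$$
The brackets are nonnegative and sum to $f(S_t)$ over $i\in S_t$. Taking $A=S_{t+1}$ and conditional expectations proves (i). This is the usual proof of Shearer's inequality.

Let $Q_t$ be the product law with marginals $q_i(t)$. By (2),
$$\ln\frac{Q_t(A)}{P(A)}=D_t-\sum_ia_i(t)\big(\mathbf 1(i\in A)-q_i(t)\big). \tag{9}$$

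We use Freedman's inequality [15]. Suppose a martingale starts at $0$ and has increments at most $b$. The probability that it reaches $y>0$ while its predictable quadratic variation is at most $v$ is at most $\exp(-y^2/(2v+2by))$.

**The square-root bound.** Take $\omega_t\equiv1$. Then (ii) is immediate, and $S_t$ has law $Q_t$. By (6) and Freedman's inequality, the value of (9) at $S_t$ exceeds $D_t+C\sqrt{N\ln(3N)}$ with probability at most $\eta$. Since $\min\{1,y\}\le\sqrt y$, property (iii) follows with $\sqrt{N\ln(3N)}$ in place of $\Delta_0$.

It remains to construct a process satisfying the lemma with $\ell^5$ in place of $\Delta_0$. Put $\theta=e^{-h}$ and $\Lambda=C_1\ell^2$, where $C_1\ge1$ will be chosen large in terms of $\kappa$. In Steps 1–4, the constants $C$ do not depend on $C_1$.

### Step 1: deterministic quantities

For an active node put
$$\lambda_i(t)=q_i(t+1)\,\frac{a_i(t+1)-a_i(t)}h .$$
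As a function of the elapsed time $h(t-t_i)$, the quantity $a_i$ has derivative $1/(1-q_i)$. This derivative is decreasing and lies in $[1,1/\kappa]$. Hence $\lambda_i(t)$ is nonincreasing for $t\ge t_i$, and
$$\theta q_i(t)\le\lambda_i(t)\le q_i(t)/\kappa,\qquad a_i(t)\le C\ell\quad(t\le J).$$
By definition,
$$q_i(t+1)a_i(t+1)=\theta q_i(t)a_i(t)+h\lambda_i(t). \tag{10}$$

Add a dummy index $0$ with $t_0=0$ and $\lambda_0(t)=\Lambda^2$. Let $I_t$ consist of $0$ and the nodes active at time $t$. Define
$$n_t=\sum_{i\in I_t}\lambda_i(t),\qquad b_t=\Lambda\sqrt{n_t},\qquad\psi_t=\varphi_{t+1}+b_t,\qquad\alpha_t=\frac{h\psi_t}{\Lambda^2}.$$
We have $\Lambda^2\le n_t\le\Lambda^2+N/\kappa$ and $\varphi_{t+1}\le CN$. So for large $C_1$,
$$hn_t/\psi_t\le1,\qquad\alpha_t\le1. \tag{11}$$

Summing (10) gives $h(n_t-\Lambda^2)=\varphi_{t+1}-\theta\varphi_t$. Since $b_t\ge\Lambda^2\ge1$,
$$\frac{hn_t}{\psi_t}\le h+1-\frac{\theta(1+\varphi_t)}{1+\varphi_{t+1}}\le2h+\ln\frac{1+\varphi_{t+1}}{1+\varphi_t}.$$
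Therefore
$$\sum_{t<J}\frac{hn_t}{\psi_t}\le C\ell. \tag{12}$$

For a sequence $G$ define
$$m_t(G)=\sum_{i\in I_t}\lambda_i(t)(G_{t_i}-G_t),\qquad V_t(G)=\sum_{i\in I_t}\lambda_i(t)(G_{t_i}-G_t)^2.$$
By the Cauchy–Schwarz inequality, $m_t(G)^2\le n_tV_t(G)$.

### Step 2: the feedback rule

For an active node let
$$X_i(t)=\frac{\omega_tB_i(t)}{q_i(t)}-\omega_{t_i},\qquad\zeta_i(t)=q_i(t)\big(X_i(t)-X_i(t-1)\big),$$
with $X_i(t_i-1)=0$. Summing over active nodes, put
$$\xi_t=\sum_i\lambda_i(t)X_i(t),\qquad\mu_t=\sum_ia_i(t)\zeta_i(t).$$
Starting from $Z_0=0$ and $\Omega_0=1$, define
$$Z_{t+1}=(1-\alpha_t)Z_t+\mu_{t+1},\qquad \Omega_{t+1}=\Omega_t+\frac h{\psi_t}\big(\xi_t+m_t(\Omega)\big)+\frac{hZ_t}{\Lambda^2}. \tag{13}$$
Set $\omega_{t+1}=\Omega_{t+1}$ if
$$|\Omega_{j+1}-1|\le\tfrac12\quad\text{and}\quad|\Omega_{j+1}-\Omega_j|\le h/4\qquad\text{for all }j\le t. \tag{14}$$
Otherwise set $\omega_{t+1}=\omega_t$. In all cases $\omega_t\in[\frac12,\frac32]$, and $r_t:=W_{t-1}/W_t$ lies in $[1-2h,1]$.

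Let $\mathcal F_t$ be generated by the variables $B_i(j)$ with $t_i\le j\le t$. Then $\omega_{t+1}$ is $\mathcal F_t$-measurable. In particular, $\omega_{t_i}$ depends only on the variables $U_{i'}$ with $t_{i'}<t_i$. We have
$$\zeta_i(t_i)=\omega_{t_i}\big(B_i(t_i)-p_i\big),\qquad\zeta_i(t)=\omega_t\big(B_i(t)-r_tB_i(t-1)\big)\quad(t>t_i).$$
Given $\mathcal F_{t-1}$, the variables $\zeta_i(t)$ are independent, centered and bounded by $3/2$. Their conditional variances are at most $Cp_i$ when $t=t_i$, and at most $ChB_i(t-1)$ when $t>t_i$.

It follows that $\mathbb E\xi_t=\mathbb EZ_t=0$. By induction in (13), $\mathbb E\Omega_t=1$.

We also need a crude deterministic bound. By (11), $\Omega_t+hm_t(\Omega)/\psi_t$ is a convex combination of $\Omega_0,\dots,\Omega_t$. Always $|\xi_t|\le CN$ and $|Z_t|\le CN\ell J$. Thus
$$|\Omega_t|\le CN^2\ell^3\le Ce^{5\ell}. \tag{15}$$

### Step 3: concentration

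Let $\varepsilon_0=e^{-10\ell}/C_2$, where $C_2$ is a large constant, depending only on $\kappa$, that is fixed before $C_1$.

Take deterministic coefficients $g_i(t)$, for $t_i\le t\le J$, with $|g_i(t)|\le g^*$. Put
$$v=\sum_i\Big(g_i(t_i)^2p_i+h\sum_{t>t_i}g_i(t)^2q_i(t)\Big).$$
We claim that, with probability at least $1-\varepsilon_0$,
$$\Big|\sum_{i,t}g_i(t)\zeta_i(t)\Big|\le C\big(\sqrt{v\ell}+g^*\ell^{3/2}\big). \tag{16}$$

To see this, order the terms by $t$ and then by $i$, which gives a martingale. By (8), $B_i(t-1)\le\mathbf 1(U_i\le3q_i(t-1))$. So the predictable quadratic variation is at most $C(v+\sum_i\Xi_i)$, where
$$\Xi_i=h\sum_{t>t_i}g_i(t)^2\,\mathbf 1\big(U_i\le3q_i(t-1)\big).$$
The $\Xi_i$ are independent, lie in $[0,8\ell(g^*)^2]$, and have total mean at most $Cv$. By Chernoff's bound, their sum is at most $C(v+(g^*)^2\ell^2)$ with probability at least $1-\varepsilon_0/2$. Freedman's inequality now gives (16).

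We apply (16) to three kinds of sums.

*The sums $\xi_t$.* Here $g_i(j)=\lambda_i(t)/q_i(j)$ for $t_i\le j\le t$. Then $g^*\le1/\kappa$, and a geometric sum gives $v\le Cn_t$. Since $n_t\ge\ell^2$,
$$|\xi_t|\le C\sqrt{n_t\ell}. \tag{17}$$

*The sums $Z_t$.* For $j\ge1$ we have
$$h\sum_ia_i(j)^2q_i(j)\le C\ell h\varphi_j\le C\ell\Lambda^2\alpha_{j-1}.$$
Also $a_i(t_i)=0$. For deterministic numbers $g(j)$, inequality (16) therefore gives
$$\Big|\sum_jg(j)\mu_j\Big|\le C\ell\Lambda\Big(\sum_j\alpha_{j-1}g(j)^2\Big)^{1/2}+C\ell^{5/2}\max_j|g(j)|. \tag{18}$$
Now $Z_t=\sum_{j=1}^t\pi(j,t)\mu_j$, where $\pi(j,t)=\prod_{l=j}^{t-1}(1-\alpha_l)$. Telescoping shows that
$$\sum_{j=1}^t\alpha_{j-1}\pi(j,t)\le1,\qquad\sum_{t=j}^{J-1}\alpha_t\pi(j,t)\le1. \tag{19}$$
Hence
$$|Z_t|\le C\ell\Lambda. \tag{20}$$

*Weighted sums of the $Z_t$.* For a deterministic sequence $(d_t)$,
$$\sum_{t<J}d_t\frac{hZ_t}{\Lambda^2}=\sum_jg(j)\mu_j,\qquad g(j)=\sum_{t=j}^{J-1}\alpha_t\pi(j,t)\frac{d_t}{\psi_t}.$$
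By (19) and Cauchy–Schwarz, $|g(j)|\le\max_t|d_t|/\psi_t$ and $\sum_j\alpha_{j-1}g(j)^2\le\sum_t\alpha_t(d_t/\psi_t)^2$. So (18) gives
$$\Big|\sum_{t<J}d_t\frac{hZ_t}{\Lambda^2}\Big|\le C\ell\Big(\sum_{t<J}\frac{hd_t^2}{\psi_t}\Big)^{1/2}+C\ell^{5/2}\max_t\frac{|d_t|}{\psi_t}. \tag{21}$$

Let $\mathcal E$ be the event that (17) and (20) hold for all $t\le J$, and that (21) holds for the following sequences:

- the indicator of each interval in $\{0,\dots,J-1\}$;
- for each $t\le J$, the sequence $d_j=\theta^{t-1-j}b_j\mathbf 1(j<t)$.

These are at most $CJ^2\le Ce^{4\ell}$ conditions, so $\mathbb P(\mathcal E^c)\le Ce^{-6\ell}/C_2$. In view of (15), we can fix $C_2$ so that
$$\mathbb P(\mathcal E^c)\le\eta,\qquad\mathbb E\big[|\Omega_t-\omega_t|\,\mathbf 1(\mathcal E^c)\big]\le\eta. \tag{22}$$

### Step 4: stability and property (ii)

Work on $\mathcal E$. Write $\Omega=\Gamma+\Phi$, where $\Phi_t=\sum_{j<t}hZ_j/\Lambda^2$.

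We first bound $V_t(\Phi)$. Order $I_t$ by activation time, with the dummy first. Let $\bar n_i$ be the sum of $\lambda_{i'}(t)$ over the indices $i'$ up to and including $i$. Since each $\lambda_{i'}$ is nonincreasing, $n_j\ge\bar n_i$ for $t_i\le j\le t$. Applying (21) to the interval $[t_i,t)$ gives
$$(\Phi_t-\Phi_{t_i})^2\le C\ell^2\sum_{j=t_i}^{t-1}\frac h{\psi_j}+\frac{C\ell^5}{\Lambda^2\bar n_i}.$$
Multiply by $\lambda_i(t)$ and sum over $i\in I_t$. The first terms contribute at most $C\ell^2\sum_jhn_j/\psi_j\le C\ell^3$, by (12). For the second terms, use
$$\sum_{i\in I_t}\frac{\lambda_i(t)}{\bar n_i}\le1+\ln\frac{n_t}{\Lambda^2}\le C\ell.$$
We obtain $V_t(\Phi)\le C\ell^3$.

Next, by (13),
$$\Gamma_{t+1}-\Gamma_t=\frac h{\psi_t}\big(m_t(\Gamma)+e_t\big),\qquad e_t:=\xi_t+m_t(\Phi).$$
By (17) and the bound on $V_t(\Phi)$, we have $e_t^2\le Cn_t\ell^3$.

Newly activated nodes contribute nothing to $V_{t+1}$, and the old weights do not increase. Writing $m=m_t(\Gamma)$ and using (11),
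$$V_{t+1}(\Gamma)-V_t(\Gamma)\le\frac h{\psi_t}\big[-2m(m+e_t)+(m+e_t)^2\big]\le\frac{he_t^2}{\psi_t}.$$
Since $V_0(\Gamma)=0$, inequality (12) gives $V_t(\Gamma)\le C\ell^4$. Therefore
$$V_t(\Omega)\le C\ell^4,\qquad|\xi_t+m_t(\Omega)|\le C\ell^2\sqrt{n_t}. \tag{23}$$

The dummy term of $V_t(\Omega)$ is $\Lambda^2(\Omega_t-1)^2$, so $|\Omega_t-1|\le C/C_1$. By (13), (20) and (23), also $|\Omega_{t+1}-\Omega_t|\le Ch/C_1$. Fix $C_1$ so large that (14) follows. Then $\omega=\Omega$ on $\mathcal E$, and (22) gives $|\mathbb E\omega_t-1|\le\eta$.

For $t\le t_i$, the variable $B_i(t)=\mathbf 1(U_i\le p_i)$ is independent of $W_t$. From time $t_i$ on, $W_tB_i(t)$ is a martingale. Thus $\mathbb E[W_tB_i(t)]=p_i\,\mathbb EW_{\min\{t,t_i\}}$, which proves (ii).

From now on, $C$ may depend on $C_1$.

### Step 5: the likelihood ratio stays close to $D_t$

Summing over active nodes, let
$$y_t=\omega_t\sum_ia_i(t)\big(B_i(t)-q_i(t)\big)=\sum_iq_i(t)a_i(t)\big(X_i(t)+\omega_{t_i}-\omega_t\big).$$
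Then $y_0=0$. By (10),
$$y_{t+1}=\theta y_t+h\big(\xi_t+m_t(\omega)+\Lambda^2(\omega_t-1)\big)+\mu_{t+1}-\varphi_{t+1}(\omega_{t+1}-\omega_t).$$
On $\mathcal E$, substitute (13) and $\varphi_{t+1}=\psi_t-b_t$ to get
$$y_{t+1}=\theta y_t+h\Lambda^2(\omega_t-1)+(Z_{t+1}-Z_t)+\frac{hb_t}{\psi_t}\big(\xi_t+m_t(\Omega)\big)+b_t\frac{hZ_t}{\Lambda^2}.$$

Thus $y_t$ is a sum of four types of input, with weight $\theta^{t-1-j}$ on the inputs at time $j<t$. Their total contributions are bounded in absolute value as follows.

1. The first is at most $C\Lambda^2$, since $h/(1-\theta)\le2$.
2. The second is at most $2\max_j|Z_j|\le C\ell\Lambda$, by summation by parts.
3. The third is at most $C\Lambda\ell^2\sum_jhn_j/\psi_j\le C\Lambda\ell^3$, by (23) and (12).
4. The fourth is at most $C\Lambda\ell^{3/2}+C\ell^{5/2}$, by (21) and (12).

Hence $|y_t|\le C\ell^5$. By (9), on $\mathcal E$ we have
$$Q_t(S_t)\le e^{D_t+C\ell^5}P(S_t). \tag{24}$$

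### Step 6: change of measure and property (iii)

Fix $t$ and write $q_i=q_i(t)$. Let $\mathcal B'$ consist of the sets in $\mathcal B$ that satisfy the inequality in (24). Then $Q_t(\mathcal B')\le e^{D_t+C\ell^5}P(\mathcal B)$. By (22)–(24),
$$\mathbb P(S_t\in\mathcal B)\le\eta+\mathbb P\big(S_t\in\mathcal B',\ V_t(\omega)\le C\ell^4\big). \tag{25}$$

The thresholds defining $S_t$ involve $\omega_t$, which may depend on all previously activated nodes. We remove this dependence by rounding. Let $\mathcal G=\{j/(4N):2N\le j\le6N\}$. For fixed $w\in\mathcal G$, put
$$\tilde q_i=\begin{cases}\min\{p_i,\ q_i\omega_{t_i}/w\},&i\text{ active},\\ p_i,&\text{otherwise},\end{cases}$$
and define
$$S^w=\{i:U_i\le\tilde q_i\},\qquad\chi_i^w=\frac{(\tilde q_i-q_i)^2}{q_i(1-q_i)}.$$

Condition on $S_0,\dots,S_t$, and take the least $w\in\mathcal G$ with $w\ge\omega_t$. Then $S^w\subseteq S_t$. Each element of $S_t$ is kept with probability at least $\omega_t/w\ge1-1/(2N)$. So $S^w=S_t$ with conditional probability at least $1/2$.

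For this $w$, the inequalities $q_i\le\lambda_i(t)/\theta$ and $w-\omega_t\le1/(4N)$ give $\sum_i\chi_i^w\le C(V_t(\omega)+1)$. The last probability in (25) is therefore at most
$$2\sum_{w\in\mathcal G}\mathbb P\Big(S^w\in\mathcal B',\ \sum_i\chi_i^w\le C\ell^4\Big). \tag{26}$$

Now fix $w$, and reveal the $U_i$ in order of activation time. By Step 2, both $\tilde q_i$ and $\chi_i^w$ are determined before $U_i$ is revealed. Put
$$R=\prod_{i\in S^w}\frac{\tilde q_i}{q_i}\prod_{i\notin S^w}\frac{1-\tilde q_i}{1-q_i}.$$
Integrating out the $U_i$ in reverse order gives
$$\mathbb E\big[R^{-1}\mathbf 1(S^w\in\mathcal B')\big]=Q_t(\mathcal B'),\qquad\mathbb E\Big[R\prod_i(1+\chi_i^w)^{-1}\Big]=1.$$
The second identity implies $\mathbb E[R\,\mathbf 1(\sum_i\chi_i^w\le C\ell^4)]\le e^{C\ell^4}$. By Cauchy–Schwarz, each probability in (26) is at most $(e^{C\ell^4}Q_t(\mathcal B'))^{1/2}$. Since $|\mathcal G|=4N+1$, we conclude that
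$$\mathbb P(S_t\in\mathcal B)\le\eta+\big(e^{D_t+C\ell^5}P(\mathcal B)\big)^{1/2}.$$
Using the better of the two constructions proves the lemma. ∎

## Appendix D: Proofs of Corollaries 1 and 2

For Corollary 1, take a code and let $\bar\delta=\sum_k\beta_k\delta_k$. Then $\delta_k\le\bar\delta/\beta_k$. Lowering the targets preserves feasibility, so Theorem 1 gives $L^*\ge\ln(1/\bar\delta)-\Delta$. By Lemma 1(a), $\beta_k\delta_k(x)\le e^{-L}$ for every $k$. Summing over $k$ proves the claim.

For Corollary 2, let $L_1=\ln(1/\delta_1)-\Delta$. We may assume $L_1>0$. Take a solution $(x,z)$ of (P1), and let $f(y)=\ln(1-p+pe^{-y/z})$. This function is convex and decreasing.

If $x_i^{AN}<\bar x$, then $x_i\le M_i=x_i^{AN}$ and $f'(x_i^{AN})\le f'(\bar x)$. So for every $i$,
$$f(x_i)-f(x_i^{AN})\ge f'(x_i^{AN})(x_i-x_i^{AN})\ge f'(\bar x)(x_i-x_i^{AN}).$$
The right sides sum to $f'(\bar x)(\sum_ix_i-T)\ge0$. Hence $(x^{AN},z)$ also satisfies (1), and Lemma 1(a) applies. ∎

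## Appendix E: Proof of Theorem 2

In any allocation, some object receives less than $2$ symbols in total, since $N<2K$. At most one of $S$ and its complement can recover that object. These two sets have the same law, so the failure probability is at least $1/2$.

For the code, divide the nodes into $m=d^24^d$ blocks of size $d$, and let $r=N-K=N/2-1$. Choose an $r\times N$ parity-check matrix with two properties:

1. The columns in each block sum to zero.
2. Every set of at most $r$ columns that contains no whole block is linearly independent.

For any one set in property 2, its columns can be chosen freely subject to property 1. So a suitable minor is a nonzero polynomial on the space of matrices satisfying property 1. Over a large enough field, all these minors can be made nonzero together.

Since $r\le N-m$, the matrix has rank $r$, and the code has dimension $K$. Encode the objects systematically on an information set.

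Let $E$ be the set of failed nodes, and let $b(E)$ be the number of blocks contained in $E$. Suppose $|E|-b(E)\le r$, and take a codeword supported on $E$. The indicator vector of each block is a codeword. Subtracting multiples of these indicators, we can clear one coordinate in each block contained in $E$. The remaining codeword is zero by property 2.

Thus every codeword supported on $E$ vanishes outside the fully failed blocks. All symbols outside those blocks are therefore recoverable. A given object can fail only if its whole block fails or $|E|-b(E)\ge N/2$.

The first event has probability $2^{-d}$. The variable $|E|-b(E)$ has mean $N/2-m2^{-d}$, and it changes by at most $1$ when one node changes state. By the bounded-differences inequality, the second event has probability at most
$$\exp\big(-2(m2^{-d})^2/N\big)=e^{-2d}.$$
Hence $\delta_k\le2^{1-d}=2d^{3/2}/\sqrt N\le2(\ln N)^{3/2}/\sqrt N$. ∎
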